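# A Curvature Barrier for Gradient Learning in Low-Noise Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient learning algorithm of Mukherjee and Wu (2006) as the label noise vanishes. The inputs have a smooth positive density on a convex body in $\mathbb R^n$, $n\ge2$. The log-odds are $\beta f_*$, where $\beta\ge1$ and the smooth function $f_*$ vanishes, with nonzero gradient, exactly on a closed hypersurface inside the body. For small bandwidth $s$, the least excess error over all bounded functions is of order $\min\{\beta s^2,1\}$. This is a lower bound for every kernel. When $\beta s^2$ has a positive or infinite limit, we identify the limit of this error as the minimum of a curvature energy of the decision boundary. Near the boundary, asymptotically optimal gradient fields then have the correct direction, but their length is set by an elliptic equation and is of order $s^{-2}$, however large $\beta$ is. For a sufficiently smooth Sobolev kernel, $\beta s\to\infty$ and sufficiently many samples, the algorithm can be tuned to have vanishing relative error near the boundary if and only if $\beta s^2\to0$.

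**Keywords:** gradient learning, classification, lower bounds, low noise, curvature, convex duality

## 1. Introduction

The gradient of the log-odds shows which variables affect a label and how they act together. Mukherjee and Wu (2006) estimate it by fitting first order Taylor expansions to pairs of nearby observations. They demonstrate the method on separable classes, but analyze it for fixed, bounded log-odds, with constants that grow exponentially in the bound. We ask how far the analysis can be pushed toward separable classes.

Other analyses of gradient learning also give upper bounds for a fixed target (Mukherjee and Zhou, 2006; Ying and Campbell, 2008; Guo, 2010; Mukherjee et al., 2010). Vanishing noise has been studied for linear logistic regression (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024), and Kühn et al. (2026) use boundary layer calculations for online softmax classification. Sharp interface limits of pairwise functionals are known to produce weighted perimeters (Alberti and Bellettini, 1998; García Trillos and Slepčev, 2016). The limit found here depends on curvature. We know of no earlier low-noise analysis of gradient learning.

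### 1.1 Review of Gradient Learning for Classification

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample in $X\times\{\pm1\}$. Write $p$ for the input density and $\eta(x)=\mathrm{Prob}(y=1\mid x)$. Put
$$\phi(z)=\log(1+e^{-z}),\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad w(x)=s^{-n-2}e^{-|x|^2/2s^2}.$$
The classification function is $f_\phi=\sigma^{-1}(\eta)$. A *pair* is a bounded Borel map $(g,\vec f):X\to\mathbb R\times\mathbb R^n$, and its *score* is
$$S(x,u)=g(u)+\vec f(x)\cdot(x-u).$$

**Definition 1 (Mukherjee and Wu, 2006)** *For a reproducing kernel Hilbert space $\mathcal H_K$, the estimator $(g_{\mathbf z},\vec f_{\mathbf z})$ minimizes over $\mathcal H_K^{n+1}$*
$$\mathcal E_{\mathbf z}(g,\vec f)+\frac\lambda2\|(g,\vec f)\|_K^2,\qquad \mathcal E_{\mathbf z}(g,\vec f)=\frac1{m^2}\sum_{i,j}w(x_i-x_j)\,\phi\big(y_iS(x_i,x_j)\big).$$

Let $d\Lambda=w(x-u)p(x)p(u)\,dx\,du$, a measure of total mass of order $s^{-2}$. Let $\ell(\eta,z)=\eta\phi(z)+(1-\eta)\phi(-z)$, and let $H$ and $\mathrm{KL}$ denote entropy and relative entropy of Bernoulli laws. In integrals, $\eta$ means $\eta(x)$. The expected error is $\mathcal E=\int\ell(\eta,S)\,d\Lambda$, and its benchmark is $\mathcal R_s=\int H(\eta)\,d\Lambda$. The *excess error* is
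$$\mathcal E(g,\vec f)-\mathcal R_s=\int \mathrm{KL}\big(\eta\,\|\,\sigma(S)\big)\,d\Lambda. \tag{1}$$

The analysis of Mukherjee and Wu rests on making (1) small. Their Proposition 28 bounds the approximation error
$$\mathscr A(\lambda)=\inf_{\mathcal H_K^{n+1}}\Big\{\mathcal E(g,\vec f)-\mathcal R_s+\frac\lambda2\|(g,\vec f)\|_K^2\Big\}$$
by $c_4(s^2+\lambda)$, where $c_4$ is quadratic in the norm of $(f_\phi,\nabla f_\phi)$. Their Theorem 15 turns excess error into gradient error, at a cost exponential in $\|f_\phi\|_\infty$.

### 1.2 Learning Gradients When the Noise Is Small

The following assumptions hold throughout.

- $X\subset\mathbb R^n$, $n\ge2$, is compact and convex with nonempty interior, and $p$ is smooth and positive on $X$.
- $f_*\in C^\infty(\mathbb R^n)$. The set $\Sigma=\{x\in X:f_*(x)=0\}$ is nonempty and interior to $X$, and $\nabla f_*\ne0$ on $\Sigma$.
- $\eta=\sigma(\beta f_*)$ with $1\le\beta\le\infty$. The value $\beta=\infty$ means $\eta=\mathbf 1_{\{f_*>0\}}$.

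We fix $X,p,f_*$ and take limits along sequences $s\to0$, on which $\beta,\lambda,m$ may depend. Positive constants $c,C$ do not depend on these four parameters.

**Definition 2** *The least excess error $\mathscr D(s,\beta)$ is the infimum of (1) over all pairs. For $\beta<\infty$, the relative error $\mathrm{Err}(\vec f)$ is the Lebesgue average of*
$$\min\big\{1,\ |\vec f-\nabla f_\phi|/|\nabla f_\phi|\big\}$$
*over the layer $\{x\in X:\mathrm{dist}(x,\Sigma)\le\max(s^2,1/\beta)\}$.*

Clearly $\mathscr A(\lambda)\ge\mathscr D(s,\beta)$ for every kernel and every $\lambda$. We prove that $\mathscr D\asymp\min\{\beta s^2,1\}$ for small $s$. When $\beta s^2$ has a nonzero limit, we find the exact limits of $\mathscr D$ and of nearly optimal gradient fields in the layer. For Sobolev kernels, large samples and $\beta s\to\infty$, we deduce that the algorithm has a threshold at $s\asymp\beta^{-1/2}$.

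**Remark 3** *The error is measured near $\Sigma$ because only there do the labels carry information about the gradient. A change of $f_*$ away from $\Sigma$ that preserves its sign changes the law of $\mathbf z$ by at most $me^{-c\beta}$ in total variation. When $m$ is polynomial in $\beta$, no method can detect it.*

### 1.3 Overview

Section 2 gives a dual representation of the excess error and introduces the limit problem. Section 3 states the three main theorems and derives two of them from the third, which is proved in Appendix A. Section 4 treats spheres, noise-free labels and other losses. Sections 5 and 6 contain open questions and a summary.

## 2. Dual Representation and the Limit Problem

Call a Borel function $P:X\times X\to[0,1]$ *balanced* if $\int(P-\eta)S\,d\Lambda=0$ for the score $S$ of every pair.

**Proposition 4** *If $P$ is balanced, every pair satisfies*
$$\mathcal E(g,\vec f)-\mathcal R_s=\int\big(H(P)-H(\eta)\big)\,d\Lambda+\int\mathrm{KL}\big(P\,\|\,\sigma(S)\big)\,d\Lambda .$$

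**Proof** Integrate $\ell(\eta,S)=H(P)+\mathrm{KL}(P\|\sigma(S))+(P-\eta)S$. ■

**Remark 5** *The entropy dual of logistic regression is standard (Jaakkola and Haussler, 1999). What is special here is the constraint. For $\beta=\infty$ it says that the positive and negative parts of $(P-\eta)\Lambda$ are martingale couplings with a common second marginal. Bołbotowski and Bouchitté (2024) relate such couplings to double divergences of matrix fields. We use that idea in the proof of Theorem 11.*

### 2.1 The Limit Problem

**Lemma 6** *For $a>0$, $0<b\le\infty$ and $q\in\mathbb R$,*
$$\int_{\mathbb R}\mathrm{KL}\big(\sigma(bt)\,\|\,\sigma(at+q)\big)dt=\frac{\pi^2}{6a}\Big(1-\frac ab\Big)^2+\frac{q^2}{2a},\qquad \int_{\mathbb R}H(\sigma(at+q))\,dt=\frac{\pi^2}{3a}, \tag{2}$$
$$\int_{\mathbb R}\big(\sigma(at+q)-\sigma(bt)\big)dt=\frac qa,\qquad \int_{\mathbb R}t\big(\sigma(at+q)-\sigma(bt)\big)dt=\frac{\pi^2}{6b^2}-\frac{\pi^2}{6a^2}-\frac{q^2}{2a^2}. \tag{3}$$

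**Proof** Since $\phi(-z)=\phi(z)+z$,
$$\ell(\sigma(bt),z)=\phi(z\,\mathrm{sgn}\,t)+\sigma(-b|t|)\,z\,\mathrm{sgn}\,t. \tag{4}$$
Take $z=at+q$. The first term integrates to $\Psi(q)/a$, where $\Psi(q)=\int_q^\infty\phi+\int_{-q}^\infty\phi$ satisfies $\Psi(0)=\pi^2/6$ and $\Psi'(q)=q$. The second term integrates to $\pi^2a/(6b^2)$. The case $b=a$, $q=0$ gives the entropy integral, and subtraction gives the first identity. Differentiating that identity in $q$ and in $a$ gives (3). ■

On $\Sigma$ let $\nu=\nabla f_*/|\nabla f_*|$, and let $A$ be the Hessian of the signed distance that increases along $\nu$. Then $A\nu=0$, and the squared Frobenius norm $|A|^2$ is the sum of the squared principal curvatures. Each component of $\Sigma$ is a compact hypersurface, so $A$ does not vanish identically on it. Gradients of functions on $\Sigma$ are tangential.

For $0<\tau\le\infty$ put $b=\tau|\nabla f_*|$. For smooth $a:\Sigma\to(0,\infty)$ define
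$$J_\tau(a)=\int_\Sigma p^2\Big[\frac{\pi^2}{6a}\Big(1-\frac ab\Big)^2+\frac{a|A|^2}{4}+\frac{|\nabla a|^2}{2a}\Big].$$

**Proposition 7** *The functional $J_\tau$ has a unique minimizer $a=a_\tau$. With $U=\pi^2/(6b^2)+|A|^2/4$, it satisfies*
$$\mathrm{div}_\Sigma\frac{p^2\nabla a}{a}=p^2\Big(U-\frac{\pi^2}{6a^2}-\frac{|\nabla a|^2}{2a^2}\Big), \tag{5}$$
$$J_\tau(a)=\frac{\pi^2}3\int_\Sigma p^2\Big(\frac1a-\frac1b\Big),\qquad \int_\Sigma\frac{p^2}{a}\ \ge\ \int_\Sigma p^2\sqrt{\frac1{b^2}+\frac{3|A|^2}{2\pi^2}} . \tag{6}$$
*In particular, $J_\tau(a_\tau)>0$ and $a_\tau\not\equiv b$.*

**Proof** Work on one component. With $a=\psi^2$, equation (5) becomes
$$\mathcal L\psi:=-2p^{-2}\mathrm{div}_\Sigma(p^2\nabla\psi)+U\psi=\frac{\pi^2}{6}\psi^{-3}.$$
Since $U\ge0$ and $U\not\equiv0$, the first eigenvalue of $\mathcal L$ is positive. Let $\psi_1>0$ be its eigenfunction. For small $\epsilon$, the function $\epsilon\psi_1$ is a subsolution and $\psi_1/\epsilon$ is a supersolution. Monotone iteration gives a smooth solution between them (see Kazdan and Warner, 1975).

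Now
$$J_\tau(a)=\int_\Sigma p^2\Big[\frac{\pi^2}{6a}+Ua+\frac{|\nabla a|^2}{2a}-\frac{\pi^2}{3b}\Big]$$
is strictly convex, and (5) is its Euler–Lagrange equation. The solution is therefore the unique minimizer. Multiplying (5) by $a$ and integrating gives
$$\int_\Sigma p^2\Big(Ua+\frac{|\nabla a|^2}{2a}\Big)=\int_\Sigma p^2\frac{\pi^2}{6a},$$
which proves the identity in (6). The inequality follows from this identity and $\pi^2/(6a)+Ua\ge2(\pi^2U/6)^{1/2}$. ■

### 2.2 Two Lemmas on the Boundary Layer

Let $N=(2\pi)^{n/2}$, let $\gamma$ be the standard Gaussian density on $\mathbb R^n$, and let $B_L$ be the ball of radius $L$ about the origin. Extend $p$ by zero outside $X$.

**Lemma 8** *Let $\beta s^2\to\tau\in(0,\infty]$. Let $h\in C^2$, let $F$ be a $C^1$ vector field, and let $k$ be continuous. Suppose that $hf_*>0$ on $X\setminus\Sigma$, and that on $\Sigma$ we have $h=0$ and $F=\nabla h=a\nu$ with $a>0$. Then the excess error of $(s^{-2}h+k,\ s^{-2}F)$ tends to*
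$$N\int_\Sigma p^2\Big[\frac{\pi^2}{6a}\Big(1-\frac ab\Big)^2+\frac{|\nabla^2h|^2}{4a}+\frac{(k+\Delta h/2)^2}{2a}\Big].$$

**Proof** Put $u=x+sv$ and $r=\mathrm{dist}(x,\Sigma)/s^2$. Then $d\Lambda=Ns^{-2}\gamma(v)p(x)p(u)\,dx\,dv$ and
$$S=s^{-2}h(x)+s^{-1}(\nabla h-F)(x)\cdot v+O(1+|v|^2).$$
The first term has the sign of $f_*$ and size comparable to $r$. The second is $O(sr|v|)$, which is $O(\sqrt r\,|v|)$ because $s^2r$ is bounded. Hence
$$cr-C(1+|v|^2)\le S\,\mathrm{sgn}f_*(x)\le C(1+r+|v|^2).$$
Use (4), the bound $\beta|f_*|\ge cr$, and $\phi(z)\le C_\epsilon e^{-\epsilon z}$ with $\epsilon$ small. They give
$$\gamma(v)\,\mathrm{KL}(\eta\|\sigma(S))\le\gamma(v)\,\ell(\eta,S)\le Ce^{-cr-|v|^2/4}.$$
So points outside a fixed tubular neighborhood of $\Sigma$ contribute $o(1)$.

Inside the neighborhood write $x=\xi+s^2t\nu(\xi)$ with $\xi\in\Sigma$. For fixed $(\xi,t,v)$ with $t\neq0$,
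$$\eta\to\sigma(bt),\qquad S\to at+k(\xi)+\tfrac12v^T\nabla^2h(\xi)v.$$
Under $\gamma$ the quadratic term has mean $\Delta h/2$ and variance $|\nabla^2h|^2/2$. Dominated convergence and (2) finish the proof. ■

For arbitrary pairs it is convenient to make $u$ independent of $t$. Given $\delta=o(s)$, we use the coordinates
$$x=\xi+\delta t\,\nu(\xi),\qquad u=\xi+sv,\qquad(\xi,t,v)\in\Omega_{T,L}:=\Sigma\times[-T,T]\times B_L. \tag{7}$$
For small $s$ this map is injective with image in $X\times X$. Its Jacobian is $\delta s^n\det(I+\delta tA)$, so
$$d\Lambda=N\delta s^{-2}\,W_s\,d\xi\,dt\,dv,\qquad W_s\to W:=p(\xi)^2\gamma(v)\ \text{ uniformly on }\Omega_{T,L}. \tag{8}$$

**Lemma 9** *Suppose the scores of a sequence of pairs, in the coordinates (7), converge in measure on every $\Omega_{T,L}$ to $a(\xi)t+q(\xi,v)$, with $a,q$ continuous. Then $\delta\vec f(\xi+\delta t\nu)\to a\nu$ in measure on every $\Sigma\times[-T,T]$.*

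**Proof** If $v$ is uniform on a unit ball and independent of $(l_0,l)$, then
$$|(l_0,l)|=O_P(1)\,|l_0+l\cdot v|. \tag{9}$$
Indeed, $\mathrm{Prob}(|l_0+l\cdot v|\le\epsilon)\to0$ as $\epsilon\to0$, uniformly over unit vectors $(l_0,l)$.

Take $\xi\in\Sigma$, $t,t'\in[-T,T]$ and $v\in B_1$ independent and uniform. Define $x,u$ by (7) and put $F=\delta\vec f(x)$.

*Normal part.* Let $x'=\xi+\delta t'\nu$ and $F'=\delta\vec f(x')$. Then
$$S(x,u)-S(x',u)=(tF-t'F')\cdot\nu-\frac s\delta(F-F')\cdot v=a(t-t')+o_P(1).$$
By (9), $F-F'=o_P(1)$, and then $(t-t')(F\cdot\nu-a)=o_P(1)$. Hence $F\cdot\nu-a=o_P(1)$.

*Tangential part.* Given $\xi$, draw $\omega$ uniformly from the unit ball of $T_\xi\Sigma$. Put $\xi''=\exp_\xi(s\omega)$ and $x''=\xi''+\delta t'\nu(\xi'')$. The geodesic flow preserves Liouville measure, so $\xi''$ is uniform. The coordinates (7) of $(x'',u)$ therefore have a bounded density on $\Omega_{T,2}$, and
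$$\vec f(x)\cdot(x-u)-\vec f(x'')\cdot(x''-u)=S(x,u)-S(x'',u)=O_P(1).$$
The left side is affine in $v$, so by (9) its coefficients are $O_P(1)$. Evaluating it at the bounded value of $v$ for which $u=x''$ gives $\vec f(x)\cdot(x-x'')=O_P(1)$.

Since $x''-x=s(\omega+o(1))$, we obtain $F\cdot(\omega+o(1))=O_P(\delta/s)=o_P(1)$. By (9), applied conditionally on $\xi$, the tangential part $F^\top$ satisfies $|F^\top|\le o_P(1)(1+|F^\top|)$. Thus $F^\top=o_P(1)$. ■

## 3. Error Analysis

We begin with the result for the algorithm. Under its assumptions, each distribution satisfies the hypotheses of Theorem 9 of Mukherjee and Wu (2006) with $\theta=1$.

**Theorem 10** *Let $\mathcal H_K$ be the restriction to $X$ of an $L^2$ Sobolev space on $\mathbb R^n$ of order greater than $n/2+2$. Let $\beta<\infty$ and $0<\lambda\le1$, and suppose that*
$$s\to0,\qquad\beta s\to\infty,\qquad\beta s^2\to\tau\in[0,\infty],\qquad m\lambda s^{3n+6}\to\infty.$$

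*(i) If $\tau=0$ and $\lambda=o(s^4)$, then $\mathrm{Err}(\vec f_{\mathbf z})\to0$ in probability.*

*(ii) If $\tau>0$ and $\lambda=o(s^4)$, then for every $T$, in probability,*
$$\int_\Sigma\int_{-T}^T\min\big\{1,\ |s^2\vec f_{\mathbf z}(\xi+s^2t\nu)-a_\tau\nu|\big\}\,dt\,d\xi\to0.$$

*(iii) If $\tau>0$, then $\liminf\mathbb E\,\mathrm{Err}(\vec f_{\mathbf z})>0$, with no further condition on $\lambda$. If $\tau=\infty$, then $\mathrm{Err}(\vec f_{\mathbf z})\to1$ in probability.*

Part (i) allows $s=\beta^{-3/4}$, $\lambda=s^5$ and $m=\lceil s^{-3n-12}\rceil$, a sample size polynomial in $\beta$. Part (iii) holds however fast $m$ grows.

Theorem 10 rests on two results that involve no kernel.

**Theorem 11** *There are $c,C,s_0>0$ such that for all $0<s\le s_0$ and $1\le\beta\le\infty$,*
$$c\min\{\beta s^2,1\}\le\mathscr D(s,\beta)\le C\min\{\beta s^2,1\}.$$

**Theorem 12** *Let $s\to0$ and $\beta s^2\to\tau\in(0,\infty]$, where $\beta=\infty$ is allowed. Then*
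$$\mathscr D(s,\beta)\to NJ_\tau(a_\tau)>0.$$
*This limit is attained by the pairs $(s^{-2}h+k,\,s^{-2}\nabla h)$ for some fixed smooth $h,k$. Every sequence of pairs whose excess error tends to this limit satisfies*
$$s^2\vec f(\xi+s^2t\nu)\to a_\tau(\xi)\,\nu(\xi)\quad\text{in measure on every }\Sigma\times[-T,T].$$

**Remark 13** *For fixed $\beta<\infty$, Theorem 11 shows that no kernel improves the power $s^2$ in Proposition 28 of Mukherjee and Wu. For $\beta s^2\ge1$, no choice of kernel, penalty or sample size makes the excess error tend to zero.*

Theorem 12 is proved in Appendix A. We now derive the other two theorems.

**Proof of Theorem 11.** Fix a small $c_0\in(0,1)$. Every sequence with $s\to0$ and $\beta s^2\ge c_0$ has a subsequence to which Theorem 12 applies. So $\mathscr D\asymp1$ in this range, and we may assume $\beta s^2\le c_0$.

*Upper bound.* With $u=x+sv$, the score of $(f_\phi,\nabla f_\phi)$ is $\beta f_*(x)+r$, where $|r|\le C\beta s^2|v|^2\le|v|^2/4$. Since $\sigma'(z)\le e^{-|z|}$, the integrand of (1) is at most $r^2e^{|r|-\beta|f_*(x)|}$. Thus
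$$\mathcal E(f_\phi,\nabla f_\phi)-\mathcal R_s\le Cs^{-2}(\beta s^2)^2\int_Xe^{-\beta|f_*|}\,dx\le C\beta s^2. \tag{10}$$

*Lower bound.* Choose $r_0>0$ so that $\{x\in X:|f_*|\le r_0\}$ is interior to $X$ and contains no critical point. On this set let $\Pi$ be the orthogonal projection onto $(\nabla f_*)^\perp$, and let $G=\Pi\,\nabla^2f_*\,\Pi$. On $\Sigma$ we have $G=|\nabla f_*|A\not\equiv0$.

Take a smooth $\zeta\ge0$ supported in $(-r_0,r_0)$ with $\zeta(0)>0$. Put $M=\zeta(\beta f_*)G$, extended by zero. Because $G\nabla f_*=0$, we have $\mathrm{div}\,M=\zeta(\beta f_*)\,\mathrm{div}\,G$. Therefore $\mathrm{div}^2M=\sum_{i,j}\partial_i\partial_jM_{ij}$ is $O(\beta)$.

Let $\vartheta$ be a smooth even probability density supported in $B_1$, let $\vartheta_s=s^{-n}\vartheta(\cdot/s)$, and define
$$\chi(x,u)=\mathrm{Tr}\big(M(x)\nabla^2\vartheta_s(u-x)\big)-\mathrm{div}^2M(x)\,\vartheta_s(u-x).$$
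For small $s$ its support lies in $X\times X$. Integration by parts gives $\int\chi\,dx=0$, and evenness gives $\int(x-u)\chi\,du=0$. Moreover $|\chi|\le Cs^{-n-2}$, and $\chi$ vanishes outside $\{\beta|f_*(x)|\le r_0,\ |x-u|\le s\}$. That set has $\Lambda$-measure at most $C/(\beta s^2)$, and on it $\eta$ is bounded away from $0$ and $1$.

Hence, for all $\epsilon>0$ below a fixed constant,
$$P=\eta+\frac{\epsilon\,\chi}{w(x-u)p(x)p(u)}$$
is balanced. On the support of $\chi$ it satisfies $H(P)-H(\eta)\ge-\beta f_*(x)(P-\eta)-C\epsilon^2$. By integration by parts and the coarea formula,
$$-\beta\iint f_*(x)\chi\,du\,dx=\beta\int f_*\,\mathrm{div}^2M=\beta\int\zeta(\beta f_*)|G|^2\ge c,$$
uniformly in $\beta\ge1$. Proposition 4 gives $\mathscr D\ge c\epsilon-C\epsilon^2/(\beta s^2)$. Take $\epsilon$ to be a small multiple of $\beta s^2$. ■

**Proof of Theorem 10.** *Step 1: removing the sample.* We use an estimate of the kind given in Lemma 26 of Mukherjee and Wu (2006). Comparison with the zero pair restricts both the empirical and the expected penalized problems to the ball of radius $R=(2\log2/(\lambda s^{n+2}))^{1/2}$.

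On this ball, $\mathcal E_{\mathbf z}$ is within $CR/(ms^{n+2})$ of the average of its off-diagonal terms. That average is itself an average of means of $\lfloor m/2\rfloor$ independent terms (Hoeffding, 1963). Each term is an $s^{-n-2}$-Lipschitz function of a uniformly bounded linear functional on $\mathcal H_K^{n+1}$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb E\sup|\mathcal E_{\mathbf z}-\mathcal E|\le CR/(s^{n+2}\sqrt m)$. So the nonnegative gap
$$\Gamma(g,\vec f)=\mathcal E(g,\vec f)-\mathcal R_s+\frac\lambda2\|(g,\vec f)\|_K^2-\mathscr A(\lambda)$$
satisfies $\mathbb E\,\Gamma(g_{\mathbf z},\vec f_{\mathbf z})\le C(m\lambda s^{3n+6})^{-1/2}\to0$.

By passing to almost surely convergent subsequences, and using Fatou's lemma for (iii), it suffices to treat deterministic pairs with $\Gamma\to0$.

*Step 2: parts (i) and (ii).* In case (i), (10) gives $\mathscr A(\lambda)\le C\beta s^2+C\lambda\beta^2\to0$. Use (7) with $\delta=1/\beta$, so that $\delta=o(s)$ and $\delta s^{-2}\to\infty$. By (1), (8) and Pinsker's inequality, $\sigma(S)-\eta\to0$ in $L^2(\Omega_{T,L})$. Hence $S\to|\nabla f_*|t$ in measure. Lemma 9 shows that $\vec f/\beta-\nabla f_*\to0$ in measure on the rescaled layer, which is (i).

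In case (ii), the smooth pairs in Theorem 12 have penalty $O(\lambda s^{-4})=o(1)$. So $\mathscr A(\lambda)\to NJ_\tau(a_\tau)$, and the last assertion of Theorem 12 applies.

*Step 3: part (iii).* Pass to a subsequence with $\lambda s^{-4}\to\mu\in[0,\infty]$. If $\mu=0$, the claims follow from (ii), because $a_\tau$ is finite and $a_\tau\not\equiv b$.

Let $\mu>0$ and put $(h_s,F_s)=s^2(g,\vec f)$. By Lemma 8, the pairs $\epsilon s^{-2}(f_*,\nabla f_*)$ have bounded excess error for each $\epsilon>0$. Comparison with them gives
$$\|(h_s,F_s)\|_K^2\le C_\epsilon s^4/\lambda+C\epsilon^2.$$
Thus $F_s$ is uniformly bounded, and it tends to zero uniformly if $\mu=\infty$. Consequently $\mathrm{Err}\to1$ if $\tau=\infty$ or $\mu=\infty$.

It remains to treat $0<\mu,\tau<\infty$. Suppose $\mathrm{Err}\to0$ along a subsequence. By the compact Sobolev embedding we may assume that $(h_s,F_s)\to(h,F)$ weakly in $\mathcal H_K^{n+1}$ and strongly in $C^2$. Then $F=b\nu$ on $\Sigma$. The excess error is bounded, so $hf_*\ge0$ on $X$. Otherwise $S$ would have the wrong sign and size of order $s^{-2}$ for all $x$ in a fixed ball and $|u-x|\le s$.

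For $x=\xi+s^2t\nu$ and $u=x+sv$, Taylor's formula gives, locally uniformly in $(t,v)$,
$$S=k_s+l_s\cdot v+t\,\partial_\nu h(\xi)+\tfrac12v^T\nabla^2h(\xi)v+o(1),$$
where $k_s=s^{-2}h_s(\xi)$ and $l_s=s^{-1}(\nabla h_s-F_s)(\xi)$. Write the part of (1) over a tubular neighborhood as $N\int_\Sigma e_s(\xi)\,d\xi$. By Fatou's lemma, $\liminf e_s(\xi)<\infty$ for almost every $\xi$.

Fix such a $\xi$ and a subsequence attaining this lower limit. For $|t|\le1$, $\eta$ stays away from $0$ and $1$, so $\mathrm{KL}(\eta\|\sigma(S))\ge c|S|-C$. Hence $(k_s,l_s)$ is bounded, and we may assume it tends to some $(k,l)$. In particular $h(\xi)=0$ and $\nabla h(\xi)=F(\xi)=b\nu$. By continuity these equalities hold on all of $\Sigma$. Fatou's lemma and (2) give
$$\liminf e_s(\xi)\ge\frac{p^2}{2b}\int\big(k+l\cdot v+\tfrac12v^T\nabla^2h\,v\big)^2\gamma(v)\,dv\ge\frac{p^2|\nabla^2h|^2}{4b}.$$
Let $Q$ be the integral of the last expression over $\Sigma$. It is positive because the tangential block of $\nabla^2h$ is $bA$. Since $\Gamma\to0$,
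$$\liminf\mathscr A(\lambda)\ge NQ+\frac\mu2\|(h,F)\|_K^2.$$

Now fix $0<\alpha<1$. Apply Lemma 8 to $\alpha h+\epsilon f_*$, $\alpha F+\epsilon\nabla f_*$ and a smooth function $k$. Letting $\epsilon\to0$ and $k\to-\alpha\Delta h/2$ uniformly yields
$$\limsup\mathscr A(\lambda)\le N\alpha Q+\frac{N\pi^2(1-\alpha)^2}{6\alpha}\int_\Sigma\frac{p^2}b+\frac{\mu\alpha^2}2\|(h,F)\|_K^2.$$
The two bounds contradict each other when $\alpha$ is close to $1$. ■

## 4. Spherical Boundaries and Noise-Free Labels

### 4.1 A Spherical Boundary

Let $\Sigma$ be a sphere of radius $R$ on which $p$ and $|\nabla f_*|$ are constant. Then (5) has the constant solution given by
$$\frac1{a_\tau^2}=\frac1{b^2}+\frac{3(n-1)}{2\pi^2R^2}.$$
Under Theorem 10(ii), the estimate in the layer is therefore asymptotic to
$$\nabla f_\phi\,\Big(1+\frac{3(n-1)\,s^4|\nabla f_\phi|^2}{2\pi^2R^2}\Big)^{-1/2}.$$
As the noise vanishes, its length saturates at $\pi Rs^{-2}\sqrt{2/(3(n-1))}$.

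### 4.2 Noise-Free Labels and Other Losses

For $\beta=\infty$ we have $\mathcal R_s=0$, and the ordinary logistic and hinge risks have infimum zero. The pairwise error has a positive floor. This is true also for the hinge loss, which Mukherjee and Wu exclude in their Remark 11.

**Corollary 14** *Let $\beta=\infty$.*

*(i) We have $\lim_{s\to0}\mathscr D\ge(N\pi/\sqrt6)\int_\Sigma p^2|A|$. If $n=2$, $p$ is constant and $\Sigma$ consists of $j$ curves, the limit is at least $4\pi^3p^2j/\sqrt6$, with equality exactly when all the curves are circles.*

*(ii) If $\phi$ is replaced by any convex loss $\varphi:\mathbb R\to[0,\infty)$, then*
$$\liminf_{s\to0}\ \inf_{(g,\vec f)}\mathcal E(g,\vec f)\ge\frac{\sqrt6\,N\log2}{\pi}\,\varphi(0)\int_\Sigma p^2|A|.$$

**Proof** The first bound follows from Theorem 12 and (6). A closed plane curve has $\int|A|\ge2\pi$. By the proof of Proposition 7, equality in (6) forces $a$ and $|A|$ to be constant on each component. Circles give equality in both bounds.

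For (ii), put $y=\mathrm{sgn}f_*(x)$ and let $d$ be a subgradient of $\varphi$ at $0$. For balanced $P$ we have $|P-\eta|\,y=\eta-P$, so
$$\int\varphi(yS)\,d\Lambda\ge\int|P-\eta|\big(\varphi(0)+d\,yS\big)\,d\Lambda=\varphi(0)\int|P-\eta|\,d\Lambda.$$
Take $P$ from Lemma 16 below, and let $s\to0$ and then $\epsilon\to0$. Since
$$\int_{\mathbb R}|\sigma(at+q)-\mathbf 1_{t>0}|\,dt=\frac{\phi(q)+\phi(-q)}a\ge\frac{2\log2}a,$$
the claim follows from (8) and (6). ■

## 5. Discussion

The results leave several questions open.

1. *Variable ranking.* Mukherjee and Wu rank variables by RKHS norms. Since $\|\vec f_{\mathbf z}-\nabla f_\phi\|_K\ge c\beta\,\mathrm{Err}(\vec f_{\mathbf z})$, Theorem 10(iii) also rules out vanishing relative error in that norm. We have not determined the limit of their covariance matrix.

2. *Irrelevant variables.* We assumed that $\Sigma$ is closed. An irrelevant variable makes $\Sigma$ a cylinder that meets $\partial X$. We expect (5) to hold then with a Neumann condition, but have not proved it.

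3. *Sample size.* The condition $m\lambda s^{3n+6}\to\infty$ is only sufficient. The best dependence of $m$ on $\beta$ is unknown.

4. *Higher order expansions.* The barrier comes from the Hessian term that the score omits. It would be useful to know where the threshold lies when that term is also fitted.

## 6. Conclusion

For a smooth closed decision boundary, the excess error of gradient learning can tend to zero as $s\to0$ exactly when $\beta s^2\to0$. Beyond this threshold, asymptotically optimal fits still recover the normal to the boundary. The length of the fitted gradient, however, is governed by (5). When $\beta s^2\to\infty$, it depends to leading order only on the bandwidth, the input density and the shape of the boundary.

## Appendix A. Proof of Theorem 12

The main task is to construct a nearly optimal balanced function. The balance must be exact, since the competing pairs obey no common bound. Section A.1 turns two moment conditions into exact balance, Section A.2 verifies them using (5), and Section A.3 completes the proof.

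We use (7) with $\delta=s^2$, so that
$$S=g(\xi+sv)-s\,\vec f(x)\cdot(v-st\nu). \tag{11}$$
The operator $\mathrm{div}_\Sigma$ acts on $\xi$ with $v\in\mathbb R^n$ fixed.

### A.1 Exact Balancing

**Lemma 15** *Let $T,L\ge1$. Let $V(\xi,v)\in T_\xi\Sigma$ be smooth and supported in $\Sigma\times B_L$, and put $D(\xi)=\int v\,\mathrm{div}_\Sigma V\,dv$. Let $\chi$ be a bounded Borel function on $\Omega_{T,L}$, even in $v$, with*
$$\int\chi\,dt=-\mathrm{div}_vV,\qquad\iint t\chi\,dt\,dv=\nu\cdot D. \tag{12}$$
*For all $s$ below a threshold depending only on $T,L$, there is $\tilde\chi$ on $\Omega_{T,L}$ such that*
$$|\tilde\chi-\chi|\le C_{V,T,L}\,s\,(1+\|\chi\|_\infty),\qquad\int_{\Omega_{T,L}}\tilde\chi\,S\,d\xi\,dt\,dv=0\ \text{ for every score }S.$$

**Proof** Let $\vartheta(v)$ be a smooth even probability density supported in $B_1$, and let $D^\top=D-(\nu\cdot D)\nu$. Define
$$\chi_1=\chi+\frac s{2T}\big(\mathrm{div}_\Sigma V+D\cdot\nabla\vartheta-s\vartheta\,\mathrm{div}_\Sigma D^\top\big),$$
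$$\bar\chi(\xi,t)=\int\chi_1\,dv,\qquad\tilde\chi=\chi_1-st\,\bar\chi\;\nu\cdot\nabla\vartheta .$$
The bound on $\tilde\chi-\chi$ is immediate.

For every vector $e$ we have $\int v\,(e\cdot\nabla\vartheta)\,dv=-e$. Together with evenness, this gives $\int v\chi_1\,dv=0$. Hence $\int\tilde\chi\,dv=\bar\chi$ and $\int v\tilde\chi\,dv=st\bar\chi\nu$. Therefore $\int(v-st\nu)\tilde\chi\,dv=0$, which removes the second term of (11).

Since $\chi_1-\chi$ does not depend on $t$, (12) gives $\int t\bar\chi\,dt=\nu\cdot D$. With the tangent field $\tilde V=V-s\vartheta D^\top$, we obtain
$$\int\tilde\chi\,dt=-\mathrm{div}_vV+s\,\mathrm{div}_\Sigma V+sD^\top\!\cdot\nabla\vartheta-s^2\vartheta\,\mathrm{div}_\Sigma D^\top=s\,\mathrm{div}_\Sigma\tilde V-\mathrm{div}_v\tilde V.$$
For smooth $g$, integration by parts on the closed manifold $\Sigma$ and on $\mathbb R^n$ gives
$$\iint g(\xi+sv)\big(s\,\mathrm{div}_\Sigma\tilde V-\mathrm{div}_v\tilde V\big)\,d\xi\,dv=\iint(-s\tilde V+s\tilde V)\cdot\nabla g(\xi+sv)\,d\xi\,dv=0.$$
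So the image of $\tilde\chi\,d\xi\,dt\,dv$ under $(\xi,t,v)\mapsto\xi+sv$ is the zero measure. This removes the first term of (11) for every bounded Borel $g$. ■

### A.2 A Nearly Optimal Balanced Function

Write $a=a_\tau$ and
$$q(\xi,v)=\frac a2\big(v^TAv-\mathrm{Tr}A\big)+(\nu\cdot v)(\nabla a\cdot v).$$
Since $A\nu=0$ and $\nabla a\perp\nu$,
$$\int q^2\gamma\,dv=\tfrac12a^2|A|^2+|\nabla a|^2. \tag{13}$$

**Lemma 16** *Let $\beta s^2\to\tau\in(0,\infty]$ and $\epsilon>0$. For all sufficiently small $s$ there is a balanced $P$ with*
$$\int\big(H(P)-H(\eta)\big)d\Lambda\ge NJ_\tau(a)-\epsilon,\qquad|P-\sigma(at+q)|\le\epsilon\ \text{ on }\Omega_{1/\epsilon,1/\epsilon}.$$

**Proof** *The field $V$.* Let $\zeta_L(v)=\zeta_1(v/L)$, where $\zeta_1$ is a smooth radial cutoff supported in $B_1$ and equal to $1$ on $B_{1/2}$. Put
$$Y=\frac a2Av+(\nu\cdot v)\nabla a,\qquad V=\frac{\zeta_LWY}a,\qquad q_L=\zeta_Lq-\nabla\zeta_L\cdot Y.$$
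The field $V$ is tangent to $\Sigma$. Since $\nabla\gamma=-v\gamma$ and $q=v\cdot Y-\mathrm{div}_vY$,
$$-\mathrm{div}_vV=Wq_L/a. \tag{14}$$
The function $q_L$ is even in $v$, equals $q$ for $|v|<L/2$, and is bounded by $C(1+|v|^2)$ uniformly in $L\ge1$.

Let $A_j$ be the $j$-th column of $A$. The $j$-th component of $D$ is $c_L\,\mathrm{div}_\Sigma Z_j$, where
$$Z_j=p^2\Big(\frac{A_j}2+\nu_j\frac{\nabla a}a\Big),\qquad c_L=\int v_1^2\,\zeta_L\gamma\,dv\to1\quad(L\to\infty).$$
Using $\nabla\nu_j=A_j$ and $A\nu=0$, and then (5) and (13), we find
$$\begin{aligned}\frac{\nu\cdot D}{c_L}&=\mathrm{div}_\Sigma\sum_j\nu_jZ_j-\sum_jA_j\cdot Z_j=\mathrm{div}_\Sigma\frac{p^2\nabla a}a-\frac{p^2|A|^2}2\\&=\int W\Big(\frac{\pi^2}{6b^2}-\frac{\pi^2}{6a^2}-\frac{q^2}{2a^2}\Big)dv.\end{aligned} \tag{15}$$
Up to truncation, (14) and (15) match the two moments in (3).

*Correcting the truncation.* On $\Omega_{T,L}$ set
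$$P_0=\sigma(at+q_L)+e_0(\xi,v)\mathbf 1_{|t|\le1}+e_1(\xi)\,t\,\mathbf 1_{|t|\le1,\,|v|\le1},\qquad\chi=W(P_0-\eta).$$
Choose $e_0$ to satisfy the first condition of (12), and $e_1$ to satisfy the second. By parity in $t$, each correction leaves the other condition unchanged. The resulting $\chi$ is even in $v$.

As $s\to0$, $\eta(\xi+s^2t\nu)\to\sigma(bt)$ in $L^1[-T,T]$, uniformly in $\xi$. So (3), (14), (15) and dominated convergence give
$$\lim_{T\to\infty}\limsup_{s\to0}\|e_0\|_\infty=0\ \text{ for each }L,\qquad\lim_{L\to\infty}\limsup_{T\to\infty}\limsup_{s\to0}\|e_1\|_\infty=0.$$

Where $e_1$ acts, $\sigma(at+q_L)$ is bounded away from $0$ and $1$ independently of $L$ and $T$. Where $e_0$ acts, it is so bounded independently of $T$. Choose first $L$ and then $T$ large. For all small $s$, the function $P_0$ then takes values in a fixed compact subset of $(0,1)$.

*Balancing.* Take $\tilde\chi$ from Lemma 15. Define $P=\eta+\tilde\chi/W_s$ on the image of $\Omega_{T,L}$, and $P=\eta$ elsewhere. By (8), $P-P_0\to0$ uniformly on $\Omega_{T,L}$. So for small $s$, the function $P$ takes values in $[0,1]$ and is balanced.

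Now let $s\to0$, then $T\to\infty$, then $L\to\infty$. On each fixed compact set, $P\to\sigma(at+q)$ uniformly. The corrections $e_0,e_1$ are confined to $|t|\le1$, and $H$ is uniformly continuous. Hence (2) and (6) give
$$\int\big(H(P)-H(\eta)\big)d\Lambda\to\frac{N\pi^2}3\int_\Sigma p^2\Big(\frac1a-\frac1b\Big)=NJ_\tau(a).$$
Sufficiently large fixed $L$ and $T$ therefore give both assertions. ■

### A.3 Proof of Theorem 12

Proposition 4 and Lemma 16 show that $\liminf\mathscr D\ge NJ_\tau(a)$.

For the upper bound, set $h(\xi+r\nu)=a(\xi)r$ near $\Sigma$. Join this function to $f_*$ by a smooth cutoff, which preserves its sign. On $\Sigma$,
$$\nabla^2h=aA+\nabla a\,\nu^T+\nu\,\nabla a^T,\qquad|\nabla^2h|^2=a^2|A|^2+2|\nabla a|^2.$$
Lemma 8 with $F=\nabla h$ and $k=-\Delta h/2$ gives smooth pairs whose excess error tends to $NJ_\tau(a)$. This limit is positive by Proposition 7.

Finally, take any sequence of pairs whose excess error tends to $NJ_\tau(a)$. For $P$ from Lemma 16, Proposition 4 and Pinsker's inequality give
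$$\limsup_{s\to0}\ 2\int\big(P-\sigma(S)\big)^2d\Lambda\le\epsilon.$$
Since $\epsilon$ is arbitrary, (8) and the second assertion of Lemma 16 show that $\sigma(S)\to\sigma(at+q)$ in $L^2(\Omega_{T,L})$ for all $T,L$. Thus $S\to at+q$ in measure. Lemma 9 gives $s^2\vec f(\xi+s^2t\nu)\to a\nu$ in measure. ■
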